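# MINIMAX REGRET IN POLYNOMIAL TIME UNDER ALL-POLICY LINEAR Q-REALIZABILITY AND SPARSE TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online reinforcement learning in which the action values of all policies are linear in known $d$-dimensional features and every state–action pair has at most $K$ successors. For $A$ actions, horizon $H$ and $T$ episodes, recent work gave a polynomial-time algorithm with regret $\widetilde O(dH^2\sqrt{A\min\{A,d\}KT})$ and a lower bound of $\Omega(\sqrt{dH^3T})$. We close this gap for large $T$, with a polynomial-time algorithm whose regret is

$$\widetilde O\big(\sqrt{dH^3T}+\mathrm{poly}(A,d,H,K)\big).$$

The number of actions and the support size therefore affect the minimax rate only through logarithms. The algorithm first removes clearly suboptimal actions. It then builds a finite model with linear rewards and runs an experimental design in that model. The assumptions and the access model are unchanged, although the additive polynomial has high degree.

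## 1 Introduction

Under *all-policy linear Q-realizability*, known features represent the action values of every policy. Transitions and Bellman backups need not be linear. Polynomially many online episodes suffice in this model (Weisz et al., 2023), but the polynomial-time online algorithms in the literature place further conditions on the dynamics.

Anonymous (2026) treats *sparse stochastic transitions*. That paper shows that decisions matter at only finitely many noninitial states. It stores a superset of these states and learns them with a tabular method. Its upper and lower bounds differ by a factor $\sqrt{A\min\{A,d\}dHK}$, and it asks what dependence on $K$ is necessary.

We show that the lower bound is the correct rate. There are three obstacles. First, tabular learning pays for every stored pair, so data must be shared across states without linear backups. Second, adaptive regression ordinarily puts an extra $\sqrt d$ in the confidence radius. Third, the initial action must steer exploration toward the right stored states. Realizability makes the probability of reaching a state linear only if actions matter there, and the learner does not know where they do.

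**Contributions.**

1. **The minimax rate in polynomial time.** Theorem 3.3 has leading term $\sqrt{dH^3T}$ times one logarithm. For large $T$, this matches the lower bound for all $A,K\ge2$.
2. **Linear rewards in an empirical model.** Once clearly bad actions are removed, transition error can be moved into the rewards. Up to second-order terms, these rewards are linear in $dH$ computable features.
3. **An audit of initial transitions.** We fit linear visit probabilities for all stored states and test them. A failed test proves that a state can be ignored. A passed test certifies the planned exploration.
4. **Variance adaptivity and robustness.** The leading term adapts to the variance of the return. The theorem also covers approximate realizability and transition tails.

## 2 Related work

**All-policy linear realizability.** Table 1 lists the closest online results. Weisz et al. (2023) introduced the skipping of states with small action range. They also showed that functions dominated by the range have linear backups, and they used consistency checks to learn what to skip. Our audit builds on these ideas. From Anonymous (2026) we take the support cover, the segments between stored states, and the pigeonhole argument behind discovery. We reprove the versions we need. Zheng (2026) gives an efficient offline algorithm under a coverage assumption.

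Table 1: Online guarantees under exact realizability, with logarithms omitted.

| Work | Transitions | Computation | Guarantee |
|---|---|---|---|
| Weisz et al. (2023) | General | Inefficient | Polynomial PAC bound |
| Mhammedi (2025) | General | Classification oracle | Polynomial PAC bound |
| Ke et al. (2026) | Deterministic | Polynomial | Regret $dH^3\sqrt T$ |
| Anonymous (2026) | $K$-sparse | Polynomial | Regret $dH^2\sqrt{A\min\{A,d\}KT}$ |
| Anonymous (2026) | $2$-sparse | Any | Lower bound $\sqrt{dH^3T}$ |
| **This work** | $K$-sparse | Polynomial | Regret $\sqrt{dH^3T}+\mathrm{poly}(A,d,H,K)$ |

**Linear MDPs and Bellman completeness.** In linear MDPs, variance-weighted regression gives regret $\widetilde O(d\sqrt{H^3T})$ plus a polynomial (He et al., 2023; Zhao et al., 2026). That rate is optimal for exponentially large action sets. Wang et al. (2021) obtain sample complexity linear in $d$, using linear transitions, anchor pairs and a simulator. Fan (2026) gives a polynomial-time PAC algorithm under linear Bellman completeness. Our assumptions imply none of these models.

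**Learning tools.** Learning a multiplicatively accurate model before designing experiments follows Zhang et al. (2022). See also Du et al. (2019) on policy covers and Wagenmaker & Jamieson (2022) on design in linear MDPs. Keeping the design independent of the noise goes back to Auer (2002), and our replay step follows Zanette et al. (2021). The induction across phases is of the kind used by Agarwal et al. (2014) and Simchi-Levi & Xu (2022). The regression at the first layer uses the weights of He et al. (2022). The regression on stored states resembles estimation with optimal instruments (Chamberlain, 1987).

## 3 Problem formulation and main result

**States, actions, and observations.** We use the model of Anonymous (2026). The layers $\mathcal S_1,\dots,\mathcal S_H$, with $H\ge2$, are disjoint standard Borel spaces, and $\perp$ is the terminal state. An episode begins at $S_1\sim\mu$, called the *root*, where $\mu$ is unknown and arbitrary. Each action in $[A]$ produces a reward in $[0,1]$ and a next state, which may be correlated. The learner sees only its own trajectories.

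**Values and regret.** Write $Q^\sigma$, $V^\sigma$ and $J(\sigma)$ for the action values, state values and expected return of a Markov policy $\sigma$. Fix a deterministic optimal policy $\pi^\star$. If $\sigma_t$ is the policy of episode $t$, put

$$\Delta(\sigma)=J^\star-J(\sigma),\qquad \mathrm{Reg}_T=\sum_{t\le T}\Delta(\sigma_t).$$

Let $\mathcal V$ be the supremum of the variance of the remaining return, over deterministic Markov policies and noninitial starting states. Then $\mathcal V\le H^2/4$, and $\mathcal V\le H/4$ if transitions are deterministic. The learner does not know $\mathcal V$.

**Assumption 3.1 (All-policy linear action values).** *A measurable feature map $\phi$ into the unit ball of $\mathbb R^d$ and constants $B,\kappa$ are known. For each deterministic Markov policy $\pi$ and layer $h$, some $\theta_h^\pi$ of norm at most $B$ satisfies $|Q^\pi-\phi^\top\theta_h^\pi|\le\kappa$ on $\mathcal S_h\times[A]$.*

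**Assumption 3.2 (Sparse transition support).** *For known $K$ and $\upsilon$, every next-state law puts mass at least $1-\upsilon$ on some unknown set of at most $K$ states.*

Put $\chi=\kappa+H\upsilon/2$. For sufficiently large universal constants $c_1,c_2$, define

$$M=Hd(dK+1),\qquad \ell=c_1\log\frac{2AdHK(1+B)T}{\delta},\qquad \Gamma=c_2AM\ell. \tag{1}$$

**Computation model.** We count real-arithmetic operations, random action draws, feature evaluations at observed states, and tests of state equality.

**Theorem 3.3 (Efficient minimax regret).** *There are universal constants $C,c$ such that the following holds under Assumptions 3.1 and 3.2. For every $T\ge1$ and $\delta\in(0,1)$, Algorithm 1 uses $\mathrm{poly}(A,d,H,K,T,\ell)$ operations, and with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le C\ell\sqrt{dH(H+\mathcal V)T}+\Gamma^{c}(1+\chi T). \tag{2}$$

**Reading the bound.** Theorem C.1 of Anonymous (2026) gives the following lower bound, with universal constants $c_0,c'>0$. If $d,H\ge8$, $A\ge2$ and $T\ge c_0Hd^2$, then every algorithm has an instance with $\kappa=\upsilon=0$ and $K=2$ on which

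$$\mathbb E\,\mathrm{Reg}_T\ge c'\min\{H,B\}\sqrt{Hd\min\{d,1+\log_2A\}T}.$$

Combining this with (2) at $\delta=1/T$ identifies the rate.

**Corollary 3.4 (Minimax rate).** *Let $\kappa=\upsilon=0$, $d,H\ge8$, $A,K\ge2$ and $B\ge H$. Once $T$ exceeds a fixed polynomial in $A,d,H,K,\log B$, the minimax expected regret is $\widetilde\Theta(\sqrt{dH^3T})$, and it is attained in polynomial time.*

The upper rate also holds for infinite supports with exponential tails. Suppose $\kappa=0$ and Assumption 3.2 holds for every $K$ with $\upsilon=e^{-K/K_0}$, where $K_0$ is known. Then $K=\lceil K_0\log(HT)\rceil$ gives $\chi T\le1$.

The second term of (2) is large. Our proof gives $c=107$, which we have not optimized, and the coefficient of $\chi T$ is worse than in Anonymous (2026). The improvement thus concerns $T$ above a polynomial threshold and $\chi\sqrt T$ below an inverse polynomial. Both conditions involve only known inputs, so the earlier algorithm can be run when they fail.

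## 4 Algorithm

The algorithm works in *runs* of $T_*$ episodes. There is a single run when $\chi=0$. Appendix A.1 defines the parameters $\varepsilon,m,\eta,\gamma,\alpha$. In particular $\varepsilon=T_*^{-1/2}$, and the batch size $m$ is smaller than $T_*$ by a polynomial factor.

> **Algorithm 1** Pruning, calibration, and phased design
> 1. Set $T_*=\min\{T,\lfloor\Gamma^{-38}\chi^{-2}\rfloor\}$. If $T_*<\Gamma^{106}$, play any fixed policy. Otherwise, restart steps 2–4 every $T_*$ episodes.
> 2. Allow all actions. Call PRUNE$(N)$ for the powers of two $N\in[\Gamma^{10},m]$, in increasing order.
> 3. Call CALIBRATE.
> 4. Call PHASE$(k)$ for $k=1,2,\dots$

Each state has a *menu* of allowed actions. The default policy $\pi^0$ takes the first action on the menu, and a superscript $0$ always refers to it. A policy is written $\sigma=(\lambda,\pi)$, with a possibly randomized root rule $\lambda$ and a deterministic *tail* $\pi$ for layers $2,\dots,H$. It is *admissible* if it respects all menus.

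Let $\lambda_\circ$ be uniform on the root menu. Write $\mathbb E_\lambda$ for expectation over the root pair $x=(S_1,A_1)$ under $\lambda$. For a set $W$ of noninitial states, $\Pi(W)$ denotes the admissible policies whose tails equal $\pi^0$ outside $W$. We use the same symbol for those tails.

### 4.1 Discovery and pruning procedures

**Segments and reach weights.** Let $Z$ be a finite set of stored states. A *stored pair* is $u=(z,a)$ with $z\in Z$ and $a$ on its menu. Its *segment* takes $a$ and then follows $\pi^0$ until the next state $Y\in Z\cup\{\perp\}$, collecting total reward $R$. Let $r(u)=\mathbb ER$, and let $P(\cdot\mid u)$ be the law of $Y$. We treat the root under $\lambda_\circ$ as an extra state $\circ$ with a single pair.

For $\pi\in\Pi(Z)$, let $G^\pi(z,y)$ be the probability of visiting $y$ from $z$, with $G^\pi(z,z)=1$. For a function $e$ on pairs, write $(G^\pi e)(z)=\sum_yG^\pi(z,y)e(y,\pi(y))$. The *reach weights* are

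$$w_y=\max_{\pi\in\Pi(Z)}G^\pi(\circ,y),\qquad w_{(z,a)}=w_z,\qquad w_\circ=1.$$

Let $o^\sigma(u)$ be the probability that $\sigma\in\Pi(Z)$ visits $u$. Tails can be concatenated across layers, and every admissible $\lambda$ is at most $A\lambda_\circ$. Hence

$$w_uP(y\mid u)\le w_y,\qquad w_zG^\pi(z,y)\le w_y,\qquad o^\sigma(u)\le Aw_u. \tag{3}$$

**Probes.** Every pair $u$ has a *probe*, a policy that tries to reach $u$ and then follows $\pi^0$. To *probe with $N$* is to play each probe for $N$ fresh episodes and keep the suffixes that start at its own pair. Averaging them gives an empirical model $\widehat P,\widehat r,\widehat G^\pi$.

A *2-spanner* of a set in $\mathbb R^d$ is a subset of at most $d$ vectors that generates every member with coefficients in $[-2,2]$.

> **Procedure 1** DISCOVER$(N,\gamma')$
>
> Start with $Z=\varnothing$ and the probe $(\lambda_\circ,\pi^0)$ for $\circ$. For $h=2,\dots,H$:
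> 1. Play each probe $N$ times. Let $\widehat\nu$ be the empirical law of $S_h$ over all these episodes. The *candidates* are the states with $\widehat\nu(y)\ge3\gamma'$.
> 2. Make $dK+1$ passes. In each pass, compute a 2-spanner of the vectors $\widehat\nu(y)(\phi(y,a)-\phi(y,a'))$, over unstored candidates $y$ and $a,a'\in[A]$. Store the at most $d$ states that supply it.
> 3. Probe with $N$. For each new state $y$, find $\pi\in\Pi(Z)$ maximizing $\widehat G^\pi(\circ,y)$, and call the maximum $\widehat w_y$. The probe for $(y,a)$ uses $\lambda_\circ$, follows $\pi$ before layer $h$, takes $a$ at $y$, and otherwise follows $\pi^0$.

The *root regression* of Appendix A.2 takes $n$ labelled root pairs. It returns a fit $g$ and decreasing uncertainty functions $\psi_1,\dots,\psi_{n+1}$. The uncertainty functions do not depend on the labels.

> **Procedure 2** PRUNE$(N)$
> 1. Call DISCOVER$(N,N^{-1/2})$ and probe with $N$. Let $\widehat Q$ be the optimal action values of the empirical model.
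> 2. At $z\in Z$, delete action $a$ if $\widehat w_z(\max_{a'}\widehat Q(z,a')-\widehat Q(z,a))>8\Gamma^3/\sqrt N$. Update $\pi^0$.
> 3. Play $(\lambda_\circ,\pi^0)$ for $N$ episodes and regress the returns. Give each root pair the interval $g\pm(\kappa+5\Gamma^4\sqrt{d\ell}\,\psi_{N+1})$. Delete a root action if its interval lies strictly below that of another action on the same menu.

### 4.2 Calibration and learning procedures

Menus are now frozen. Calibration fixes $Z$, $\widehat P$, a baseline $\overline V$, variance estimates $v_u$, and predicted visit probabilities $\widehat p(x)=(\widehat p_y(x))_{y\in Z}$. A shrinking set $W\subseteq Z$ holds the states where the learner may still leave the default. Vectors of probabilities are rows.

**First visits to $W$.** Consider the default chain under $\widehat P$. Let $F_W(z,y)$ be the probability that its first state in $W$, at or after $z$, is $y$. For $y,y'\in W$, let $\widehat P_W(y,y')$ be the probability that the next state in $W$ after $y$ is $y'$. Let $D_W$ equal $I-\widehat P_W$ on $W\times W$ and zero elsewhere.

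Split a visit to $y\in W$ according to the previous visit to $W$, if there is one. This gives

$$\widehat G^0D_W=F_W,\qquad\text{and hence}\qquad D_W\widehat G^0=I\ \text{ on }W\times W. \tag{4}$$

**Audits.** An audit uses $m$ fresh episodes of one policy in $\Pi(Z)$. Let $x_i$ be their root pairs and $Y_i$ their first stored states, and set $\widehat G^0(\perp,\cdot)=0$. The audit has finitely many tests $\tau(x)\in[0,1]$, fixed in advance. It deletes $y$ from $W$ if, for some test,

$$\Big|\frac1m\sum_i\tau(x_i)\big(\widehat p_y(x_i)-\widehat G^0(Y_i,y)\big)\Big|>\Gamma\alpha\widehat w_y. \tag{5}$$

> **Procedure 3** CALIBRATE
> 1. Call DISCOVER$(m,\gamma)$. Probe with $m$ to obtain $\widehat P$ and the mean remaining return $\overline V(z)$ from each $(z,\pi^0(z))$. Set $\overline V(\perp)=0$.
> 2. Probe with $m$ again, keeping $\widehat P$ and $\overline V$ fixed. For $u=(z,a)$, let $v_u$ be one plus the mean of $(R+\overline V(Y)-\overline V(z))^2$.
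> 3. Play $(\lambda_\circ,\pi^0)$ for $m$ episodes. For each $y\in Z$, regress the indicator of visiting $y$, and call the fit $\widehat p_y$.
> 4. Set $W=Z$. Put $\widehat f=\widehat pD_W$ and audit $(\lambda_\circ,\pi^0)$ with the tests $1$ and $\mathbf 1\{\widehat f_y<0\}$, $y\in W$. Repeat with the updated $W$ until an audit deletes nothing.
> 5. Fix $W_0=W$ and $\widetilde f=\max\{\widehat f,0\}$.

**Linear rewards.** Let $\overline\phi(s,a)\in\mathbb R^{dH}$ contain $\phi(s,a)$ in the block of its layer and zeros elsewhere. The feature and the label of a segment from $u$ are

$$\Phi(u)=\overline\phi(u)-\sum_{y\in Z}\widehat P(y\mid u)\,\overline\phi(y,\pi^0(y)),\qquad X_u=R+\overline V(Y)-\widehat P\,\overline V(u). \tag{6}$$

Phase $k$ produces reward estimates $\widehat r_k$, a tail $\rho_k$, and a root fit $g_k$ of $Q^{\rho_k}$. Start from $g_0=0$, $\widehat r_0=0$ and $\rho_0=\pi^0$, and define

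$$q_k^\pi(x)=g_k(x)+\widetilde f(x)\big(\widehat G^\pi\widehat r_k-\widehat G^{\rho_k}\widehat r_k\big),\qquad \widehat J_k(\lambda,\pi)=\mathbb E_\lambda q_k^\pi. \tag{7}$$

For planned sample counts $n_u$, the exploration bonus $U$ is given by

$$\Lambda=\sum_u\frac{n_u}{v_u}\Phi(u)\Phi(u)^\top,\qquad b(u)=4\sqrt\ell\,\|\Phi(u)\|_{\Lambda^\dagger},\qquad U(\lambda,\pi)=\mathbb E_\lambda[\widetilde f]\,F_W\widehat G^\pi b. \tag{8}$$

Thus $U$ counts uncertainty from the first visit to $W$ onward.

> **Procedure 4** PHASE$(k)$, with $n_k=2^km$
> 1. *Design.* Set $n_u=\lceil4Am\widehat w_u\rceil$. Play a maximizer of $\widehat J_{k-1}+48U$ over $\Pi(W)$ for a block of $m$ episodes, and audit the block with the test $1$. If nothing is deleted, *accept* the block and add its visit counts to the $n_u$. Repeat until $2^k$ blocks are accepted.
> 2. *Replay.* Probe with $40Am$, and play each accepted policy for $m$ fresh episodes. Let $\overline X_u$ be the mean of the first $n_u$ labels seen at $u$ in this step. Set $\widehat r_k(u)=\Phi(u)^\top\Lambda^\dagger\sum_{u'}(n_{u'}/v_{u'})\Phi(u')\overline X_{u'}$.
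> 3. *Root.* Let $\rho_k\in\Pi(W)$ be statewise optimal for $(\widehat P,\widehat r_{k-1})$. Start a new root regression of length $n_k$. In its episode $t$, take the menu action maximizing $q_{k-1}^{\rho_k}+144H\sqrt\ell\,\psi_t$, and then follow $\rho_k$. Let $g_k$ be the fit to the returns.

## 5 Analysis

We first analyze one run. Each probabilistic lemma below holds with high probability, given that the earlier ones hold. Appendix B.1 makes this precise and takes the union bound.

### 5.1 A support cover and the discovery guarantee

Let $\mathrm{rg}^\pi(s)=\max_aQ^\pi(s,a)-\min_aQ^\pi(s,a)$, where $a$ ranges over all of $[A]$. The next two lemmas are proved in Appendix B.2. The first is a variant of Lemma 5.1 of Anonymous (2026), and it is our only use of sparsity.

**Lemma 5.1 (Support cover).** *Each layer $h\ge2$ has a set $C_h$ of at most $dK$ states such that, for every deterministic $\pi$ and every pair in layer $h-1$,*

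$$\mathbb E\big[\mathrm{rg}^\pi(S_h)\mathbf 1\{S_h\notin C_h\}\mid S_{h-1},A_{h-1}\big]\le6d\chi. \tag{9}$$

**Lemma 5.2 (Guarantee for DISCOVER).** *Suppose $\chi\le\gamma'$ and $N\gamma'\ge\Gamma^5$. Then $|Z|<M$, every stored state has $w_z\ge\gamma'$ and $\widehat w_z\in[w_z/2,2w_z]$, and each probe reaches its pair $u$ with probability at least $w_u/2$. Moreover, for all $\sigma\in\Pi(Z)$ and all deterministic $\pi$,*

$$\mathbb E_\sigma\sum_{h\ge2}\mathrm{rg}^\pi(S_h)\mathbf 1\{S_h\notin Z\}\le\Gamma^3\gamma'. \tag{10}$$

### 5.2 Pruning and calibration certificates

Appendices B.3 and B.4 prove the following lemmas.

**Lemma 5.3 (Guarantee for PRUNE).** *After PRUNE$(N)$, every admissible policy has $\Delta\le\Gamma^5/\sqrt N$. The action of $\pi^\star$ remains on every noninitial menu, and on the root menus outside a set of $\mu$-measure at most $\ell/T$.*

After the last call, every admissible policy is therefore $\eta$-optimal, where $\eta=\Gamma^{12}\varepsilon$. Because value differences are this small, a model with *relative* error $\alpha=\Gamma^{-16}$ can represent them to accuracy $\varepsilon$.

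**Lemma 5.4 (Guarantee for CALIBRATE and the audits).** *There are a policy $\sigma^\dagger$ and a vector $\theta\in\mathbb R^{dH}$ with the following properties, where $\widetilde r=\Phi^\top\theta$.*

*(a) $\Delta(\sigma^\dagger)\le3\varepsilon$, and $\sigma^\dagger\in\Pi(W)$ throughout the run.*

*(b) For all admissible $\lambda$ and all tails $\pi,\rho\in\Pi(W_0)$,*

$$\mathbb E_\lambda\big|Q^\pi-Q^\rho-\widetilde f(\widehat G^\pi\widetilde r-\widehat G^\rho\widetilde r)\big|\le\varepsilon. \tag{11}$$

*(c) $|\mathbb EX_u-\widetilde r(u)|\le2\kappa+\alpha/\sqrt{mw_u}$ and $\max\{1,\mathrm{Var}\,X_u\}\le v_u\le H^2+1$. Every $\sigma\in\Pi(Z)$ satisfies $\sum_uo^\sigma(u)v_u\le3(H+\mathcal V)$.*

*(d) The policy $\sigma$ of an accepted block satisfies $U(\sigma)\le\sum_uo^\sigma(u)b(u)+\Gamma^6\alpha\max_uw_ub(u)$.*

The vector $\widetilde f$ need not be close to the true law of the first stored state. Part (b) says that it gives correct value differences for all remaining policies. Part (d) says that the accepted policies deliver the exploration it predicts.

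### 5.3 Regret after calibration

Put $e_k=20\ell\sqrt{dH(H+\mathcal V)/n_k}$ and $U^{\rm root}_t(\lambda,\pi)=3H\sqrt\ell\,\mathbb E_\lambda\psi_t$. A run ends no later than the first phase with $n_k\ge T_*$. We may therefore assume $n_k\le2T_*$, which gives $e_k\ge\varepsilon$. Appendix B.5 proves the next lemma.

**Lemma 5.5 (Estimation in one phase).** *In phase $k$:*

*(a) The average of $U(\sigma)$ over the accepted blocks, each evaluated when it was chosen, is at most $e_k$. So is the average of $U^{\rm root}_t(\sigma_t)$ over the root step.*

*(b) With the final counts, $|\widehat r_k-\widetilde r|\le b$. For every $\lambda$, $\mathbb E_\lambda|g_k-Q^{\rho_k}|\le U^{\rm root}_{n_k+1}(\lambda,\rho_k)+\varepsilon$.*

Define $\widehat\Delta_k(\sigma)=\widehat J_k(\sigma^\dagger)-\widehat J_k(\sigma)$. Let $E_0=\eta$ and $E_k=E_{k-1}/4+14e_k$.

**Lemma 5.6 (Regret of PHASE).** *At the end of phase $k\ge0$,*

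$$|\widehat\Delta_k(\sigma)-\Delta(\sigma)|\le E_k+\Delta(\sigma)/4\qquad\text{for all }\sigma\in\Pi(W). \tag{12}$$

*For $k\ge1$, the accepted blocks, their replays and the root step have total regret at most $4n_k(E_{k-1}+48e_k)$.*

*Proof.* For $k=0$ we have $\widehat\Delta_0=0$ and $\Delta\le\eta$. Assume (12) for $k-1$, and abbreviate $\widehat\Delta=\widehat\Delta_{k-1}$ and $E=E_{k-1}$. Then

$$\tfrac34\Delta-E\le\widehat\Delta\le\tfrac54\Delta+E. \tag{13}$$

*Step 1. Cost of the design.* Let $\sigma_i$ be the $i$th accepted policy and $U_i$ its bonus. Comparing $\sigma_i$ with $\sigma^\dagger$ gives $\widehat\Delta(\sigma_i)\le48U_i(\sigma_i)$. By (13) and Lemma 5.5(a), the average of $\Delta(\sigma_i)$ is at most $\frac43(E+48e_k)$.

*Step 2. Coverage.* Let $W$ and $U$ have their final values, and take $\sigma\in\Pi(W)$. Increasing the counts lowers $b$, and shrinking $W$ delays the first visit to it. Hence $U(\sigma)\le U_i(\sigma)$. The choice of $\sigma_i$ then gives

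$$48U(\sigma)\le48U_i(\sigma_i)+\widehat\Delta(\sigma)-\widehat\Delta(\sigma_i).$$

Since $-\widehat\Delta(\sigma_i)\le E$, averaging over $i$ yields

$$U(\sigma)\le e_k+(\widehat\Delta(\sigma)+E)/48. \tag{14}$$

*Step 3. The root.* Because $\widetilde f\ge0$ and $\rho_k$ is statewise optimal,

$$\widehat\Delta(\lambda,\rho_k)\le\widehat\Delta(\lambda,\pi)\qquad\text{for all }(\lambda,\pi)\in\Pi(W). \tag{15}$$

Episode $t$ of the root step therefore plays a maximizer of $\widehat J_{k-1}+48U^{\rm root}_t$ over $\Pi(W)$. Steps 1 and 2 apply to these episodes too. They give the same average regret, and they give (14) for $U^{\rm root}_{n_k+1}$. Adding the three groups of $n_k$ episodes proves the regret claim.

*Step 4. The new estimate.* Let $\sigma=(\lambda,\pi)\in\Pi(W)$. The tails $\pi$ and $\rho_k$ agree until the first visit to $W$. Thus, for every $e$,

$$\widehat G^\pi e-\widehat G^{\rho_k}e=F_W(\widehat G^\pi e-\widehat G^{\rho_k}e). \tag{16}$$

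Take $e=\widehat r_k-\widetilde r$ and use (7), (11) and Lemma 5.5(b). Then apply (13)–(15):

$$\begin{aligned}|\widehat J_k(\sigma)-J(\sigma)|&\le U^{\rm root}_{n_k+1}(\sigma)+U(\lambda,\pi)+U(\lambda,\rho_k)+2\varepsilon\\&\le3e_k+2\varepsilon+(\widehat\Delta(\sigma)+E)/16\\&\le5e_k+(\Delta(\sigma)+E)/8.\end{aligned}$$

Apply this bound to both $\sigma$ and $\sigma^\dagger$, and use $\Delta(\sigma^\dagger)\le3e_k$. This proves (12). □

### 5.4 Proof of the main theorem

**One run.** Regret is nonnegative in every episode, so we may let the last phase finish.

A call PRUNE$(N)$ uses at most $\Gamma^2N$ episodes. The first call costs at most $2H\Gamma^{12}\le\sqrt{T_*}$. By Lemma 5.3, the other calls together cost at most

$$\sum_N\Gamma^2N\cdot\Gamma^5\sqrt{2/N}\le5\Gamma^7\sqrt m\le8\sqrt{T_*}.$$

Each rejected block deletes a state, so fewer than $M$ blocks are rejected. There are at most $\ell$ phases. Calibration, the rejected blocks and the probes of all phases thus use at most $\Gamma^2m$ episodes. These episodes are admissible, so they cost at most $\Gamma^2m\eta\le2\sqrt{T_*}$.

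Since $e_{k-1}=\sqrt2e_k$, induction gives $E_k\le4^{-k}\eta+22e_k$. Summing Lemma 5.6 over the phases gives $O(m\eta+\sum_kn_ke_k)$. The regret of the run is therefore $O(\ell\sqrt{dH(H+\mathcal V)T_*})$.

**Combining runs.** Suppose $T_*\ge\Gamma^{106}$. If $T_*=T$, we are done. Otherwise $T_*^{-1/2}\le2\Gamma^{19}\chi$, and the at most $2T/T_*$ runs cost at most $\Gamma^{22}\chi T$ in total.

Suppose instead that $T_*<\Gamma^{106}$. Then either $T<\Gamma^{106}$ or $\chi>\Gamma^{-72}/2$. In both cases $\mathrm{Reg}_T\le HT\le\Gamma^{107}(1+\chi T)$. Appendix A.3 verifies the operation count. □

## 6 Discussion

**Conclusion.** Under exact realizability and sparse stochastic transitions, the minimax regret for large $T$ is $\widetilde\Theta(\sqrt{dH^3T})$, and an efficient algorithm attains it. No power of $A$ or $K$ is needed in the leading term.

**Remaining gaps.** We have not determined the minimax regret for moderate $T$, or the best coefficient of $\chi T$. Most of our additive term comes from requiring the crude pruning stage to have negligible regret.

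**Beyond sparsity.** Assumption 3.2 is used only through Lemma 5.1. With $\chi=\kappa$, the theorem therefore also covers arbitrary kernels, including ones with nonatomic parts, if at most $dK$ states per noninitial layer ever have a nonzero action range. Our audit removes states one at a time. We do not know whether the same rate can be reached efficiently when infinitely many states matter.

## AI use statement

This paper, including its proofs, was written by an AI system.

## A Algorithmic details

### A.1 Global parameters

Let $m$ be the power of two in $[T_*/\Gamma^{14},2T_*/\Gamma^{14})$, and set

$$\varepsilon=T_*^{-1/2},\qquad\eta=\Gamma^{12}\varepsilon,\qquad\gamma=\Gamma^{-3}\varepsilon,\qquad\alpha=\Gamma^{-16}.$$

In every run $\Gamma^{106}\le T_*\le T$, and the definitions give

$$\chi\le\Gamma^{-19}\varepsilon,\qquad \frac1T\le\Gamma^{-53}\varepsilon,\qquad \frac1{\sqrt m}\le\Gamma^7\varepsilon,\qquad m\gamma\ge\Gamma^{36},\qquad\frac{\Gamma^2}{\sqrt{m\gamma}}\le\alpha. \tag{17}$$

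We use (17) and $M\ge Hd^2K$ without further comment. Numerical constants, written $C$, do not depend on $c_2$. They can therefore be absorbed into $\Gamma$.

### A.2 Root regression

The data are root pairs $x_t$ with labels $y_t\in[0,L]$, for $t\le n$. Here $L=H$ for returns and $L=1$ for indicators, and always $d\ell\le n\le2T$. Put $\phi_t=\phi(x_t)$, $\varrho=\sqrt{d\ell/n}$ and $\Sigma_1=((1+B)T)^{-2}I$. Define

$$\omega_t=\min\{1,\varrho/\|\phi_t\|_{\Sigma_t^{-1}}\},\qquad\Sigma_{t+1}=\Sigma_t+\omega_t\phi_t\phi_t^\top,\qquad\psi_t(x)=\min\{1/\varrho,\|\phi(x)\|_{\Sigma_t^{-1}}\}.$$

The fit $g(x)$ is $\phi(x)^\top\Sigma_{n+1}^{-1}\sum_t\omega_t\phi_ty_t$, clipped to $[0,L]$.

### A.3 Computation

To maximize $\widehat J_{k-1}+48U$, note that, as in (16), the objective depends on the tail only through

$$\mathbb E_\lambda[\widetilde f]\,F_W\widehat G^\pi(\widehat r_{k-1}+48b).$$

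Both $\widetilde f$ and $F_W$ are nonnegative. Hence the tail in $\Pi(W)$ found by backward induction for $(\widehat P,\widehat r_{k-1}+48b)$ is optimal for every $\lambda$. The root rule then takes the menu action maximizing $q^\pi_{k-1}+48\widetilde fF_W\widehat G^\pi b$ at the observed state.

Root menus are evaluated on demand from the at most $\ell$ pruning fits. A 2-spanner of a finite set can be computed in polynomial time (Awerbuch & Kleinberg, 2008). Everything else is counting, backward induction, or linear algebra in polynomial dimension.

Ties are broken by index, which makes all rules measurable. An average is set to zero if the samples it needs are missing, so the algorithm is defined on every history.

## B Proofs

### B.1 Concentration and root regression

Each probabilistic claim below concerns fresh episodes. Conditional on a past in which the earlier claims hold, it fails with probability at most $e^{-\ell}$ times a fixed polynomial in $A,M,T$. There are polynomially many claims over all runs. For $c_1$ large, they all hold with probability at least $1-\delta$.

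We use Hoeffding's inequality and Bernstein's inequality. The latter bounds a sum of independent centered variables by $\sqrt{2s\ell}+L\ell$, where $s$ is the total variance and $L$ bounds each term in absolute value. For adapted $\zeta_t\in[0,L]$ with conditional means $\overline\zeta_t$, we also use the standard bounds (for example, Anonymous, 2026, Lemma B.7)

$$\sum_t\overline\zeta_t\le2\sum_t\zeta_t+2L\ell,\qquad\sum_t\zeta_t\le2\sum_t\overline\zeta_t+2L\ell. \tag{18}$$

**Lemma B.1 (Root regression).** *Suppose $x_t$ is drawn using a rule $\lambda_t$ determined by $x_1,\dots,x_{t-1}$. Suppose that, given all the pairs, the labels are independent with means $\overline y(x_t)$ and total variance $s$. Let $q$ take values in $[0,L]$ and satisfy $|q-\phi^\top\vartheta|\le\kappa'$. Put*

$$\beta=L\varrho+\frac{\|\vartheta\|}{(1+B)T}+\varrho\Big(n\kappa'+\sum_t|\overline y-q|(x_t)\Big)+\min\{L\sqrt\ell,\ \varrho(\sqrt{2s\ell}+L\ell)\}.$$

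*Then $n^{-1}\sum_t\mathbb E_{\lambda_t}\psi_t\le6\varrho$. Outside a set of initial states of measure at most $1/T$, every action satisfies $|g-q|\le\kappa'+\beta\psi_{n+1}$.*

*Proof.* Let $a_t=\min\{1,\omega_t\|\phi_t\|^2_{\Sigma_t^{-1}}\}$. The determinant lemma gives

$$\sum_ta_t\le2\log\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le d\ell.$$

If $\omega_t=1$, then $\psi_t(x_t)\le\varrho$. Otherwise $\psi_t(x_t)=a_t/\varrho$. Thus $\sum_t\psi_t(x_t)\le2n\varrho$, and (18) proves the first claim.

Now condition on the pairs and fix $x$. Write $j=\|\phi(x)\|_{\Sigma_{n+1}^{-1}}$. The coefficient of $y_t$ in the unclipped fit is $c_t=\omega_t\phi(x)^\top\Sigma_{n+1}^{-1}\phi_t$. These coefficients satisfy $|c_t|\le\varrho j$ and $\sum_tc_t^2\le j^2$.

The error of the unclipped fit relative to $\phi(x)^\top\vartheta$ consists of ridge bias, label bias and noise. These are at most $j$ times the second, third and fourth terms of $\beta$, respectively. The noise bound uses Hoeffding's or Bernstein's inequality.

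Clipping cannot increase the distance to $q$. If $j>1/\varrho$, the claim is immediate because $\beta\psi_{n+1}\ge L$. By Fubini's theorem, the set of initial states where some action fails has expected measure at most $2Ae^{-\ell}$. Markov's inequality finishes the proof. □

When $\lambda_t=\lambda$ is constant, monotonicity of $\psi_t$ gives $\mathbb E_\lambda\psi_{n+1}\le6\varrho$.

### B.2 Structural lemmas for discovery

*Proof of Lemma 5.1.* In the span of the layer-$(h-1)$ features, choose a basis $\phi(x_1),\dots,\phi(x_r)$ whose absolute determinant is at least half the supremum. By Cramer's rule it is a 2-spanner. Let $C_h$ be the union of the sets that Assumption 3.2 gives for $x_1,\dots,x_r$.

Let $\zeta(x)$ be the left side of (9) at the pair $x$. It is the difference of the action values of two deterministic policies. These agree on $C_h$, take respectively a best and a worst action for $Q^\pi$ elsewhere in layer $h$, and follow $\pi$ afterwards. So $\zeta$ is within $2\kappa$ of a linear function. Since $0\le\zeta(x_i)\le H\upsilon$,

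$$\zeta(x)\le2\kappa+2d(2\kappa+H\upsilon)\le6d\chi.\qquad□$$

**Lemma B.2 (Relative accuracy of probing).** *Suppose $|Z|<M$, all weights are at least $\gamma'$, $N\gamma'\ge\Gamma^5$, and each probe reaches its pair $u$ with probability at least $w_u/2$. Then probing with $N$ gives at least $Nw_u/4$ independent suffixes from each $u$. With $\alpha'=\Gamma^2/\sqrt{N\gamma'}$, all $\pi\in\Pi(Z)$, $z\in Z\cup\{\circ\}$ and $y\in Z$ satisfy*

$$w_u|\widehat P-P|(y\mid u)\le\alpha'w_y,\qquad w_z|\widehat G^\pi-G^\pi|(z,y)\le\alpha'w_y. \tag{19}$$

*Proof.* The count follows from a Chernoff bound. Given which episodes reach $u$, their suffixes are independent and identically distributed. Bernstein's inequality and (3) give

$$w_u|\widehat P-P|(y\mid u)\le\sqrt{8w_y\ell/N}+4\ell/N\le\alpha_1w_y,\qquad\alpha_1=7\sqrt{\ell/(N\gamma')}.$$

Let $P^\pi$ be the segment kernel under $\pi$, and let $\xi=\max_{z,y}w_z|\widehat G^\pi-G^\pi|(z,y)/w_y$. The identity $\widehat G^\pi-G^\pi=\widehat G^\pi(\widehat P^\pi-P^\pi)G^\pi$ and (3) imply $\xi\le M^2\alpha_1(1+\xi)$. Since $M^2\alpha_1\le1/2$, we get $\xi\le2M^2\alpha_1\le\alpha'$. □

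Pairs in the last stored layer have no stored successors, so (19) does not require probing them.

*Proof of Lemma 5.2.* Each layer receives at most $d(dK+1)$ states, so $|Z|<M$. We argue by induction on $h$. The weights in layer $h$ depend only on the states stored in earlier layers.

*Step 1. Weights and probes.* Let $\nu$ be the average law of $S_h$ under the existing probes. There are at most $AM$ probes, and $\nu(y)\le w_y$ for each new state $y$.

Condition on one sample being $y$, and apply (18) to the number of other samples equal to $y$. A union bound over the samples gives $\widehat\nu(y)\le2\nu(y)+\gamma'$ for all $y$. Every candidate therefore has $\nu(y)\ge\gamma'$ and $\widehat\nu(y)\le3\nu(y)$. On the finite set $C_h$, (18) also gives $\nu(y)\le2\widehat\nu(y)+\gamma'$.

Lemma B.2 now applies with $\alpha'\le1/4$. It gives $|\widehat w_y-w_y|\le w_y/4$. It also shows that the empirical maximizer reaches $y$ with probability at least $w_y/2$.

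*Step 2. Omitted states.* The passes store disjoint sets, so some pass stores no state of $C_h$. Fix $\pi$. By (9), each state $y$ stored in that pass has $\widehat\nu(y)\mathrm{rg}^\pi(y)\le18d\chi$. The vectors of that spanner thus have inner product at most $20d\chi$ with $\theta_h^\pi$ in absolute value.

This spanner generates the vectors of every candidate that is never stored. For such a candidate,

$$\widehat\nu(y)\mathrm{rg}^\pi(y)\le2d\cdot20d\chi+2\kappa\le42d^2\chi.$$

A noncandidate in $C_h$ has $\nu(y)\le7\gamma'$. Every $y\in C_h\setminus Z$ therefore has $\nu(y)\mathrm{rg}^\pi(y)\le84d^2\chi+7H\gamma'$. Together with (9), this gives

$$\int_{\mathcal S_h\setminus Z}\mathrm{rg}^\pi\,d\nu\le90d^3K\chi+7dKH\gamma'.$$

*Step 3. All policies.* Let $\sigma\in\Pi(Z)$, and let $D\subseteq\mathcal S_h$ be measurable. Split the event $S_h\in D$ according to the last stored pair $u$ before layer $h$, taking $u=\circ$ if there is none. After $u$, the policy follows $\pi^0$ up to layer $h$.

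By (3), each part has probability at most $2A$ times the probability of $S_h\in D$ under the probe of $u$. Hence $\mathbb P_\sigma(S_h\in D)\le2A^2M\nu(D)$. Summing over layers bounds the left side of (10) by $194A^2M^3\gamma'\le\Gamma^3\gamma'$. □

For an admissible tail $\pi$, let $\pi_Z$ equal $\pi$ on $Z$ and $\pi^0$ elsewhere. The performance-difference identity bounds $|Q^\pi-Q^{\pi_Z}|$ at any pair by the expected sum, under $\pi_Z$, of $\mathrm{rg}^\pi$ over later unstored states. So (10) implies, for admissible $\lambda$ and stored $u$,

$$\mathbb E_\lambda|Q^\pi-Q^{\pi_Z}|\le\Gamma^3\gamma',\qquad w_u|Q^\pi-Q^{\pi_Z}|(u)\le\Gamma^3\gamma'. \tag{20}$$

For the second bound, let $\sigma$ reach $u$ with probability $w_u$ and then follow $\pi_Z$.

### B.3 Proof of the pruning certificate

*Proof of Lemma 5.3.* We use induction over the at most $\ell$ calls. Each call may add $1/T$ to the measure of the exceptional root set. Lemma 5.2 applies with $\gamma'=N^{-1/2}$, because $\Gamma^{10}\le N\le T_*$. Put $E=\Gamma^3/\sqrt N$.

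*Step 1. Stored states.* A sampled segment reward is at most the number of layers that the segment spans. Empirical values therefore lie in $[0,H]$. By Lemma B.2 and Hoeffding's inequality,

$$w_u\big(|\widehat r-r|(u)+H\|\widehat P-P\|_1(u)\big)\le4MH\sqrt{\ell/N}.$$

Expand $\widehat Q^\pi-Q^\pi$ into one-step errors along the true chain, and use (3). For every $\pi\in\Pi(Z)$ this gives

$$w_u|\widehat Q^\pi-Q^\pi|(u)\le4M^2H\sqrt{\ell/N}\le E.$$

The tail of $\pi^\star$ is admissible, so (20) now gives $w_u|\widehat Q-Q^\star|(u)\le2E$. Since $\widehat w_z\in[w_z/2,2w_z]$, the optimal action survives. Every surviving action has $w_z(V^\star(z)-Q^\star(z,a))\le20E$.

Let $\pi$ respect the new menus, and let $\lambda$ respect the old root menus. Under $(\lambda,\pi_Z)$, the expected optimality gaps sum to at most $20AME$ on stored states, by (3). They sum to at most $E$ on the other noninitial states, by (10). Using (20) once more,

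$$\mathbb E_\lambda(Q^\star-Q^\pi)\le22AME\le\Gamma^4/\sqrt N. \tag{21}$$

*Step 2. The root.* Apply Lemma B.1 with $q=Q^\star$ and $\overline y=Q^0$. By (18) and (21), $\sum_t|\overline y-q|(x_t)\le3\Gamma^4\sqrt N$. Hence $\beta\le5\Gamma^4\sqrt{d\ell}$, and the intervals contain $Q^\star$ outside a set of measure $1/T$.

Outside the exceptional sets, the optimal action survives. The gap of any survivor is at most four times the largest half-width on the old menu. The expected root gap of a new admissible rule is thus at most

$$4A\big(\kappa+5\Gamma^4\sqrt{d\ell}\cdot6\sqrt{d\ell/N}\big)+H\ell/T\le\Gamma^5/(2\sqrt N).$$

Adding (21) completes the proof. □

### B.4 Proof of the calibration certificate

*Proof of Lemma 5.4.* Lemma 5.2 holds with $\gamma'=\gamma$, and (19) holds with $\alpha'\le\alpha$. Write $\|e\|_w=\max w|e|$ for a function on stored states or pairs.

The entries of $\widehat G^\pi$ and of $D_W$ are at most $2w_y/w_z$ in absolute value at position $(z,y)$. Each of these matrices therefore increases $\|\cdot\|_w$ by a factor of at most $2M$. Also, a row vector $\iota$ with $|\iota_y|\le aw_y$ satisfies $|\iota e|\le aM\|e\|_w$.

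*Step 1. Influence and the comparator.* Let $\mathrm{infl}(y)$ be the maximum of $Q^\pi(y,a)-Q^\pi(y,a')$ over $\pi\in\Pi(Z)$ and menu actions $a,a'$.

The policy that reaches $z$ with probability $w_z$, takes a menu action $a$, and then follows $\pi\in\Pi(Z)$ is admissible. Lemma 5.3 gives $0\le w_z(V^\star(z)-Q^\pi(z,a))\le\eta$. Consequently

$$\|\mathrm{infl}\|_w\le\eta,\qquad\|V^\pi-V^0\|_w\le\eta. \tag{22}$$

Call $y$ *significant* if $w_y\,\mathrm{infl}(y)\ge\varepsilon/\Gamma$. Let $\sigma^\dagger$ follow $\pi^\star$ at significant states, and at the root whenever that action is on the menu. Elsewhere it follows the default.

The exceptional roots cost at most $H\ell/T\le\varepsilon$. Restricting the tail to $Z$ costs at most $\Gamma^3\gamma=\varepsilon$, by (20). By the performance-difference identity and (3), using the default at insignificant states costs at most $AM\varepsilon/\Gamma\le\varepsilon$. So $\Delta(\sigma^\dagger)\le3\varepsilon$.

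*Step 2. Visit probabilities.* Let $f(x)$ be the true law of the first stored state after the root pair $x$. Put $p=fG^0$ and $\check p=f\widehat G^0$. Thus $p_y(x)$ is the probability of visiting $y$ under the default. Both $\mathbb E_{\lambda_\circ}f_y$ and $\mathbb E_{\lambda_\circ}p_y$ are at most $w_y$, and (19) gives

$$\mathbb E_{\lambda_\circ}|\check p_y-p_y|\le M\alpha w_y. \tag{23}$$

Suppose $\mathrm{infl}(y)>0$, and let $\pi,a,a'$ attain it. Take two policies that use $\pi^0$ before the layer of $y$ and $\pi$ after it, and that differ only by taking $a$ or $a'$ at $y$. Their root action values differ by $\mathrm{infl}(y)p_y$. Hence $p_y$ is within $2\kappa/\mathrm{infl}(y)$ of a linear function with coefficient norm at most $2B/\mathrm{infl}(y)$.

Apply Lemma B.1 with $q=\overline y=p_y$. By (18), $s\le\sum_tp_y(x_t)\le3mw_y$. We obtain

$$\mathbb E_{\lambda_\circ}|\widehat p_y-p_y|\le\frac1T+Cd\ell^{3/2}\sqrt{\frac{w_y}m}+\frac{14(d\ell\kappa+1/T)}{\mathrm{infl}(y)}\le\alpha w_y+\frac{\alpha\varepsilon}{\Gamma\,\mathrm{infl}(y)}. \tag{24}$$

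For significant $y$, the right side is at most $2\alpha w_y$. For every $y$, (22) and (24) give $\mathrm{infl}(y)\,\mathbb E_{\lambda_\circ}|\widehat p_y-p_y|\le2\alpha\eta$.

*Step 3. Audits.* Consider an audit with root rule $\lambda$. The average $\widehat\zeta$ in (5) has mean $\zeta=\mathbb E_\lambda[\tau(\widehat p_y-\check p_y)]$. Its terms lie in $[-1,1]$. Their second moment is at most $\mathbb E_\lambda[\tau(\widehat p_y+\check p_y)]\le|\zeta|+4Aw_y$. Bernstein's inequality gives

$$|\widehat\zeta-\zeta|\le\sqrt{2(|\zeta|+4Aw_y)\ell/m}+2\ell/m\le|\zeta|/2+\alpha w_y.$$

If $y$ is significant, (23) and (24) give $|\zeta|\le A(M+2)\alpha w_y$. Then $|\widehat\zeta|\le\Gamma\alpha\widehat w_y$, so $y$ is never deleted. This proves (a).

Conversely, every state that survives the audit satisfies, for each of its tests,

$$|\mathbb E_\lambda[\tau(\widehat p_y-\check p_y)]|\le6\Gamma\alpha w_y. \tag{25}$$

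*Step 4. Removing negative entries.* Consider the last calibration audit, and let $\tau_y=\mathbf 1\{\widehat f_y<0\}$. By (4), $\check pD_{W_0}=fF_{W_0}\ge0$. Therefore (25) gives

$$\mathbb E_{\lambda_\circ}(\widetilde f_y-\widehat f_y)=-\mathbb E_{\lambda_\circ}[\tau_y\widehat f_y]\le-\big(\mathbb E_{\lambda_\circ}[\tau_y(\widehat p-\check p)]D_{W_0}\big)_y\le12M\Gamma\alpha w_y.$$

Put $\widetilde p=\widetilde f\widehat G^0$. By (4), $\widehat f\widehat G^0$ equals $\widehat p$ on $W_0$. Hence, for $y\in W_0$,

$$\mathbb E_{\lambda_\circ}|\widetilde p_y-\widehat p_y|\le24M^2\Gamma\alpha w_y,\qquad\mathbb E_{\lambda_\circ}\widetilde f_y\le\mathbb E_{\lambda_\circ}\widetilde p_y\le2w_y. \tag{26}$$

The last inequality also uses (23), and (25) with the test $1$. Outside $W_0$, $\widetilde f$ vanishes.

*Step 5. Value differences.* Let $\theta$ stack the coefficients of the default policy. By (6), $\widetilde r$ is within $2\kappa$ of $Q^0-\widehat PV^0$.

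Fix $\pi\in\Pi(W_0)$. Since $Q^\pi-Q^0=P(V^\pi-V^0)$, the residual $\widetilde r+\widehat PV^\pi-Q^\pi$ is within $2\kappa$ of $(\widehat P-P)(V^\pi-V^0)$. Applying $\widehat G^\pi$ to this residual gives $e^\pi:=\widehat G^\pi\widetilde r-V^\pi$. By (19) and (22),

$$\|e^\pi\|_w\le2M(M\alpha\eta+2\kappa)\le4M^2\alpha\eta.$$

Put $\xi(y)=V^\pi(y)-Q^\pi(y,\pi^0(y))$. This vector is supported on $W_0$ and satisfies $|\xi|\le\mathrm{infl}$. The performance-difference identity gives $V^\pi-V^0=G^0\xi$ on $Z$, and $Q^\pi-Q^0=p\xi$ at the root. Therefore

$$\widetilde f(\widehat G^\pi\widetilde r-\widehat G^0\widetilde r)-(Q^\pi-Q^0)=\widetilde f(e^\pi-e^0)+\widetilde f(G^0-\widehat G^0)\xi+(\widetilde p-\widehat p)\xi+(\widehat p-p)\xi.$$

Use (19), (22), (26) and the last bound of Step 2. Under $\lambda_\circ$, the four terms have expected absolute values at most $\alpha\eta$ times

$$16M^3,\qquad2M^2,\qquad24M^3\Gamma,\qquad2M,$$

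respectively. For any admissible $\lambda$, the total is at most $44AM^3\Gamma\alpha\eta\le\Gamma^4\alpha\eta/2=\varepsilon/2$. Subtracting the same identity for $\rho$ proves (b).

*Step 6. Labels and variances.* Since $r=Q^0-PV^0$, the bias $\mathbb EX_u-\widetilde r(u)$ is within $2\kappa$ of $(\widehat P-P)(V^0-\overline V)(u)$. Hoeffding's inequality gives

$$\|\widehat P-P\|_1(u)\le2M\sqrt{\ell/(mw_u)},\qquad|\overline V-V^0|(z)\le2H\sqrt{\ell/(mw_z)}.$$

As $w_z\ge\gamma$, the product of these bounds is at most $\alpha/\sqrt{mw_u}$.

For $u=(z,a)$, the variable $R+\overline V(Y)-\overline V(z)$ lies in $[-H,H]$. Its second moment $s_u$ is at least $\mathrm{Var}\,X_u$. By Hoeffding's inequality, the second probe estimates $s_u$ to within $1$. So $\max\{1,s_u\}\le v_u\le s_u+2$, and clearly $v_u\le H^2+1$.

Fix $\sigma=(\lambda,\pi)\in\Pi(Z)$. Along its trajectory, the variables $R+V^\pi(Y)-V^\pi(z)$ are martingale differences. Their sum is the centered return from the first stored state, so their expected squares sum to at most $\mathcal V$. Moreover, $|\overline V-V^\pi|\le H$ and $\|\overline V-V^\pi\|_w\le2\eta$. Each visited stored state starts one segment and ends at most one. Hence

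$$\sum_uo^\sigma(u)s_u\le3\mathcal V+6\sum_zAw_z(\overline V-V^\pi)^2(z)\le3\mathcal V+12AMH\eta\le3\mathcal V+H.$$

Since $\sum_uo^\sigma(u)\le H$, this proves (c).

*Step 7. Accepted blocks.* By (4), $U(\sigma)=\mathbb E_\lambda[\widetilde p]\,D_W\widehat G^\pi b$. The vector $D_W\widehat G^\pi b$ is supported on $W\subseteq W_0$, and its weighted norm is at most $4M^2\|b\|_w$. For $y\in W$, (25) and (26) give

$$|\mathbb E_\lambda(\widetilde p_y-\check p_y)|\le30AM^2\Gamma\alpha w_y.$$

Replacing $\widetilde p$ by $\check p$ thus changes $U(\sigma)$ by at most $120AM^5\Gamma\alpha\|b\|_w$. The resulting quantity is

$$\mathbb E_\lambda[f]F_W\widehat G^\pi b\le\mathbb E_\lambda[f]\widehat G^\pi b\le\sum_uo^\sigma(u)b(u)+AM^2\alpha\|b\|_w.$$

The first inequality holds because $b\ge0$ and $\pi$ follows the default until it reaches $W$. The second follows from (19). This proves (d). □

### B.5 Proof of the estimates for one phase

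*Proof of Lemma 5.5.* Write $I=2^k$ and $n=n_k$, so that $I\le2\Gamma^{14}$. For the $i$th accepted block, let $\sigma_i$ be its policy and $N_i(u)$ its visit counts. Let $\Lambda_i$ and $b_i$ be the values of $\Lambda$ and $b$ when it was chosen.

*Step 1. Counts.* Bernstein's inequality and (3) give

$$|N_i(u)-m\,o^{\sigma_i}(u)|\le\alpha mw_u, \tag{27}$$

and the same bound holds for the replay of the block. In particular $N_i(u)\le2Amw_u$. The initial value of $n_u$ lies in $[2Amw_u,9Amw_u]$, so the final value is at most $13AT_*w_u$.

The probes of the replay step supply at least $10Amw_u$ labels at $u$. The replayed blocks fall short of $\sum_iN_i(u)$ by at most $2I\alpha mw_u\le mw_u$. All $n_u$ labels are therefore available.

*Step 2. Sum of bonuses.* Step 1 gives $\Lambda_{i+1}-\Lambda_i\preceq\Lambda_1$. Work on the span of the $\Phi(u)$, which has dimension at most $dH$. The inequality $t\le2\log(1+t)$ on $[0,1]$ yields

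$$\sum_{i,u}\frac{N_i(u)}{v_u}\|\Phi(u)\|^2_{\Lambda_i^\dagger}\le2\log\frac{\det\Lambda_{I+1}}{\det\Lambda_1}\le2dH\log(1+I)\le dH\ell.$$

Lemma 5.4(c) and (27) give $\sum_{i,u}N_i(u)v_u\le4n(H+\mathcal V)$. By the Cauchy–Schwarz inequality,

$$\frac1n\sum_{i,u}N_i(u)b_i(u)\le8\ell\sqrt{dH(H+\mathcal V)/n}.$$

Since $\|\Phi(u)\|^2_{\Lambda^\dagger}\le v_u/n_u$, we also have $\|b_i\|_w\le\Gamma/\sqrt m\le\Gamma^8\varepsilon$. Lemma 5.4(d) and (27) then give

$$U_i(\sigma_i)\le\frac1m\sum_uN_i(u)b_i(u)+\varepsilon.$$

Averaging over $i$ and using $\varepsilon\le\sqrt{2/n}$ proves the first claim of (a).

*Step 3. Reward confidence.* Condition on the design step, which fixes $\Lambda$ and all $n_u$. Generate the replay by giving each pair an independent sequence of i.i.d. segment outcomes, consumed in order. We apply concentration to the first $n_u$ entries of each sequence, without conditioning on their being consumed. By Step 1, these are the entries that the algorithm uses.

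Fix $u$ and put $j=\|\Phi(u)\|_{\Lambda^\dagger}$. Because $\widetilde r$ is linear in $\Phi$, the estimator reproduces it exactly from noiseless labels. By the Cauchy–Schwarz inequality and Lemma 5.4(c), the bias of $\widehat r_k(u)$ is at most

$$j\Big(\sum_{u'}n_{u'}\big(2\kappa+\alpha/\sqrt{mw_{u'}}\big)^2\Big)^{1/2}\le j\big(13A^2MT_*(8\kappa^2+2\alpha^2/m)\big)^{1/2}\le j.$$

The noise has variance at most $j^2$, since $\mathrm{Var}\,X_{u'}\le v_{u'}$. Each label ranges over an interval of length $H$, and its coefficient is at most $j/\sqrt{n_{u'}}\le j/\sqrt{m\gamma}$ in absolute value. Bernstein's inequality gives

$$|\widehat r_k-\widetilde r|(u)\le j\big(1+\sqrt{2\ell}+H\ell/\sqrt{m\gamma}\big)\le4\sqrt\ell\,j=b(u).$$

*Step 4. The root.* During the root step the tail is fixed, and the root rule does not use that step's returns. Lemma B.1 therefore applies with $q=\overline y=Q^{\rho_k}$. Its radius satisfies

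$$\beta\le H+1/T+\kappa\sqrt{nd\ell}+H\sqrt\ell\le3H\sqrt\ell.$$

The average root bonus is at most $18H\ell\sqrt{d/n}\le e_k$. The approximation error and the exceptional set together contribute at most $\kappa+H/T\le\varepsilon$. This proves the remaining claims. □
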